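# Equilibrium Stability and Multistability in Random Evolutionary Games with Arbitrarily Many Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random games show how often coexistence and attraction occur when payoffs are uncertain. For replicator dynamics with two strategies per population and Gaussian pairwise interactions, Song, Duong and Han found the existence and stability probabilities of all equilibria for two populations, and of boundary equilibria for three. We treat any number $m$ of populations, under independent Gaussian sampling of either payoffs or replicator coefficients. Given that an equilibrium with $k\ge2$ mixed populations exists, it is stable with probability $2^{-(m-k)}\exp\{-\pi(k/3)^{3/2}+O(k\log k)\}$, uniformly in $m$. The exponent $3/2$ arises because the mixed frequencies of stable equilibria lie very close to the boundary. Consequently, the expected number of stable equilibria is $\exp\{(1+o(1))(\log m)^3/(2\pi^2)\}$. Under payoff sampling, a game has $\exp\{\Theta((\log m)^3)\}$ stable equilibria with probability tending to one, so the probability of multistability tends to one.

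**Index Terms:** Evolutionary game theory, multi-population games, random payoffs, replicator dynamics, multistability, random matrices.

## I. Introduction

Groups that adapt to one another may settle on a single outcome, on one of several, or on none. Multi-population replicator dynamics is a standard model of such adaptation [2]. When the payoffs are unknown, drawing them at random gives a reference point for how many stable outcomes to expect, and for how many populations keep both strategies in them.

Research on random games has counted interior equilibria [3], [4], enumerated stable states numerically [5], and examined learning among many players with two actions [6]. The closest work is that of Song, Duong and Han [1]. Their main theorem gives the existence and stability probabilities of all nine equilibrium candidates of a two-population game, under two Gaussian sampling models. They also treat three populations, except for interior stability. In their simulations, the frequency of multistability rises from $34.62\%$ to $41.42\%$ when the third population is added. In random matrix theory, a $k\times k$ Gaussian matrix is known to be stable with probability $e^{-\Theta(k^2)}$ [7], and the rate was recently made explicit [8], [9].

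These results do not determine what happens for many populations. For generic games, every stability probability computed in [1] concerns at most two mixed populations, where a sign symmetry is enough. With $k$ mixed populations, the rows of the Jacobian are scaled by factors that depend on the random equilibrium. Such factors have been found to matter little for the stability of typical large ecosystems [10]. Here stability is a rare event, and the factors change its order of magnitude.

We analyse the scaled Jacobian through an integral formula for invariant flags and a logarithmic energy problem on a half-cylinder. The contributions are the following.

1. We extend the main theorem of [1] to every $m$ and every candidate, under both sampling models. We give exact existence probabilities, and we show that the stability probability within a $k$-dimensional face has exponent $\pi(k/3)^{3/2}$.
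2. Under both models, we show that the logarithm of the expected number of stable equilibria is asymptotic to $(\log m)^3/(2\pi^2)$.
3. Under payoff sampling, we show that the order $(\log m)^3$ also holds for typical games.

Section II sets out the model. Section III treats individual candidates, Section IV counts stable equilibria, and Section V concludes. Complete proofs are in the Supplementary Material after the references.

## II. Models and Methods

### A. General setting

We use the model of [1]. Each of $m$ populations has two strategies, and $x_i$ is the frequency of the first strategy in population $i$. For a payoff matrix $(\beta_{rs})\in\mathbb R^{2m\times2m}$, the dynamics on $[0,1]^m$ is $\dot x_i=x_i(1-x_i)f_i(x)$, where
$$f_i(x)=\sum_{j=1}^m\big[(\beta_{2i-1,2j-1}-\beta_{2i,2j-1})x_j+(\beta_{2i-1,2j}-\beta_{2i,2j})(1-x_j)\big].$$
An equilibrium is called *stable* if it is locally asymptotically stable relative to $[0,1]^m$. A matrix is *Hurwitz* if all its eigenvalues have negative real parts.

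### B. Random payoffs

In both models below, the $G_{ij}$ and $g_i$ are independent $\mathcal N(0,1)$ variables.

- *Coefficient sampling:* $f_i=\sum_jG_{ij}x_j+g_i$.
- *Payoff sampling:* the $\beta_{rs}$ are independent $\mathcal N(0,1)$. Put $s_j=2x_j-1$. Taking half-sums and half-differences of the payoff differences gives $f_i=\sum_jG_{ij}s_j+\sqrt m\,g_i$.

### C. Candidates and notation

A *candidate* is specified by a set $K$ of $k$ mixed populations and a value in $\{0,1\}$ for each other coordinate. Its mixed part $x_K$ is the almost surely unique solution of $f_i=0$, $i\in K$. Let $E$ be the event that the candidate exists, meaning $x_K\in(0,1)^k$, and let $S$ be the event that it is stable. Let $N_{\mathrm s,k}$ count the stable equilibria with $k$ mixed populations, and put $N_{\mathrm s}=\sum_kN_{\mathrm s,k}$. Throughout,
$$\Gamma_k=\pi(k/3)^{3/2}.$$
We write $G_K$ for the principal submatrix on $K$, $\Phi$ for the standard normal distribution function, and $\varphi$ for the standard Gaussian density on $k\times k$ matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute unless stated otherwise.

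## III. Analytical Results for Individual Candidates

Fix a candidate, and let $n$ be the number of its pure coordinates equal to $1$. Under coefficient sampling put $v=x_K$ and $h^2=1+n$. Under payoff sampling put $v=s_K$ and $h^2=2m-k$. Define
$$\Sigma_v=(I+vv^T/h^2)^{1/2},\qquad D=\operatorname{diag}\big(4x_i(1-x_i):i\in K\big).$$

**Lemma 1.** *Let $k\ge1$. Under either model, $v$ has density*
$$\frac{\Gamma((k+1)/2)}{\pi^{(k+1)/2}h^k}\,(1+|v|^2/h^2)^{-(k+1)/2}.$$
*The matrix $X=G_K\Sigma_v$ is independent of $v$ and has density proportional to $|\det X|\varphi(X)$. Moreover,*
$$\mathbb P(S\mid E)=2^{-(m-k)}r,\qquad r=\mathbb P(DG_K\text{ is Hurwitz}\mid E).$$

Set $r=1$ for a vertex. For $\xi\sim\mathcal N(0,1)$, put $p(k,h)=\mathbb E\,(2\Phi(|\xi|/h)-1)^k$.

**Theorem 1** (Equilibrium analysis of generic $m$-population two-strategy random games). *Let $m\ge1$, and fix a candidate with $0\le k\le m$ mixed populations.*

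1. Coefficient sampling. *The candidate exists with probability $2^{-k}p(k,\sqrt{1+n})$.*
2. Payoff sampling. *The candidate exists with probability $p(k,\sqrt{2m-k})$.*
3. Stability. *Under either model, $\mathbb P(S\mid E)=2^{-m}$ for $k\le2$. For all $2\le k\le m$,*
$$\mathbb P(S\mid E)=2^{-(m-k)}\exp\{-\pi(k/3)^{3/2}+O(k\log k)\}.$$
*In particular, for $m\ge2$ the interior candidate exists and is stable with probability $\exp\{-\pi(m/3)^{3/2}+O(m\log m)\}$.*
4. Location. *Under either model, conditionally on $E\cap S$,*
$$k^{-3/2}\sum_{i\in K}\log\big(x_i(1-x_i)\big)\longrightarrow-\frac{\pi}{6\sqrt3}$$
*in probability as $k\to\infty$, uniformly in $m$ and in the candidate.*

Since $p(1,h)=\frac2\pi\arctan\frac1h$ and $p(2,h)=\frac2\pi\arcsin\frac1{1+h^2}$, the case $m=2$ is Theorem 1 of [1]. Parts 1 and 2 and the case $k\le2$ are direct extensions of the calculations there. The main content is the asymptotic formula in part 3. The conditional probability $2^{-m}$, found for all the generic cases solved in [1], does not persist for large $k$. Stability nevertheless remains far more likely within the face than it is for an unscaled Gaussian matrix. Part 4 gives the reason: at a stable equilibrium, the geometric mean of the minority frequencies is $e^{-\Theta(\sqrt k)}$.

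**Idea of proof:** Rows of very different sizes can stabilise a matrix, as in the theorem of Fisher and Fuller [11]. Making one row smaller by a factor $e^{-t}$ costs about $e^{-t}$ in probability. If the eigenvalue moduli have density $\varrho(t)$ on the logarithmic scale, confining their arguments to the left half-plane costs about $\exp(-\frac{\pi^2}{48}\int\varrho^2)$. The minimum of $\int_0^\infty(\frac{\pi^2}{48}\varrho^2+t\varrho)\,dt$ subject to $\int\varrho=k$ is $\Gamma_k$. We prove the upper bound with an explicit dual test function. For the lower bound, we realise the optimal $\varrho$ by a product of independent random matrices. Both bounds use an integral formula of the type introduced by Dedieu and Shub [12], [13].

## IV. Many-Population Analytical Results

### A. Expected number of stable equilibria

The expected number of stable vertices is exactly one for every $m$. All growth therefore comes from mixed equilibria.

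**Theorem 2** (Mean counts). *Under either model, uniformly in $0\le k\le m$,*
$$\mathbb EN_{\mathrm s,k}=\exp\{\tfrac12k\log m-\Gamma_k+O(k\log(k+1))\}.\tag{1}$$
*For every fixed $\varepsilon>0$, the following hold as $m\to\infty$.*

1. *$\log\mathbb EN_{\mathrm s}=\dfrac{(\log m)^3}{2\pi^2}+O\big((\log m)^2\log\log m\big)$.*
2. *All but a vanishing fraction of $\mathbb EN_{\mathrm s}$ comes from $|k/(\log m)^2-3/\pi^2|\le\varepsilon$.*
3. *With probability tending to one, no stable equilibrium has more than $(\frac{27}{4\pi^2}+\varepsilon)(\log m)^2$ mixed populations.*

### B. Multistability in typical games

A large mean could be caused by a few exceptional games. The next theorem shows that typical payoff-sampled games have the same order of growth on the logarithmic scale.

**Theorem 3** (Typical counts under payoff sampling). *There is $c>0$ such that, for every $\varepsilon>0$, under payoff sampling and with probability tending to one as $m\to\infty$,*
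$$c(\log m)^3\le\log N_{\mathrm s}\le\Big(\frac1{2\pi^2}+\varepsilon\Big)(\log m)^3 .$$
*In particular, $\mathbb P(N_{\mathrm s}\ge2)\to1$.*

**Idea of proof:** We construct stable matrices by shifting one row at a time, at a cost $e^{O(\sqrt k)}$ per row. When $k$ is a small multiple of $(\log m)^2$, this controls the correlation between candidates that share mixed populations. A weighted count of stable equilibria then has bounded relative variance. The small subgraph conditioning method of Robinson and Wormald [16], [17] raises the resulting positive probability to $1-o(1)$.

## V. Conclusion

In Gaussian games with two strategies per population, stable coexistence in $k$ populations costs $\exp\{-(1+o(1))\pi(k/3)^{3/2}\}$ within the corresponding face. Balancing this cost against the number of candidates gives a mean number of stable equilibria that grows faster than any power of $m$, but more slowly than any exponential. Under payoff sampling, the probability of multistability tends to one.

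Three questions remain open. We do not determine whether $1/(2\pi^2)$ is also the constant for typical games. We do not prove Theorem 3 under coefficient sampling. Finally, the stability estimate is asymptotic and gives no closed form for the three-population interior probability left open in [1].

## Supplementary Material

Symbols introduced within a proof are local to that proof.

### A. Proof of Lemma 1 and the exact probabilities

On the face of the candidate, $(f_i)_{i\in K}=G_Kv+h\zeta$, where $\zeta$ is a standard Gaussian vector independent of $G_K$. Substituting $\zeta=-G_Kv/h$ shows that $(v,G_K)$ has density
$$(2\pi h^2)^{-k/2}|\det G|\,e^{-|Gv|^2/(2h^2)}\varphi(G).\tag{2}$$
Put $X=G\Sigma_v$, so that $\|X\|_F^2=\|G\|_F^2+|Gv|^2/h^2$. The density of $(v,X)$ is then proportional to $(\det\Sigma_v)^{-(k+1)}|\det X|\varphi(X)$. This gives the independence and the two laws.

The law of $v$ is the multivariate Cauchy law of $h(\xi_1,\dots,\xi_k)/|\xi|$, with independent standard normal variables. Conditioning on $\xi$ proves parts 1 and 2 of Theorem 1.

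The Jacobian at the candidate is block triangular. One diagonal block is a positive multiple of $DG_K$. The other is diagonal, with entries $(1-2x_i)f_i(x)$ for $i\notin K$. Given the equations indexed by $K$, these entries are independent, symmetric and almost surely nonzero. By (2), $DG_K$ almost surely has no eigenvalue on the imaginary axis.

An eigenvalue with positive real part causes instability relative to the cube, either within the invariant face or because a pure coordinate moves away from its boundary value. Hence $\mathbb P(S\mid E)=2^{-(m-k)}r$.

Changing the signs of the $f_i$, $i\in K$, preserves both the law and the candidate. For $k\le2$, almost surely exactly one of the $2^k$ sign choices makes $DG_K$ Hurwitz. Indeed, for $k=2$, two opposite choices give a positive determinant, and one of these gives a negative trace. Thus $r=2^{-k}$, as in [1].

On $E$ we have $|v|^2/h^2\le k$. Consequently,
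$$1\le\det\Sigma_v\le\sqrt{k+1},\qquad \mathbb P(E)=h^{-k}e^{O(k\log(k+1))},\tag{3}$$
and the conditional density of $x_K$ given $E$ is $e^{O(k\log(k+1))}$ throughout $(0,1)^k$.

For each fixed $k$, (2) also bounds $r$ away from zero uniformly in $h$, because $DG$ is Hurwitz whenever $G+G^T$ is negative definite. We may therefore assume that $k$ is large in Sections C and D.

### B. An integral formula for invariant flags

Call a random $k\times k$ matrix $M$ *isotropic* if it has a density $p$ with $p(UMV)=p(M)$ for all orthogonal $U,V$. Write $R(M)$ for the triangular factor, with positive diagonal, in the QR decomposition of $M$.

Fix positive integers with $n_1+\dots+n_q=k$. Let $R_a$ be the corresponding diagonal blocks of $R(M)$. Put $Z_a=O_aR_a$, where the $O_a$ are Haar distributed on $O(n_a)$, independently of each other and of $M$.

An *invariant flag* is a chain $0=F_0\subset\dots\subset F_q=\mathbb R^k$ of $M$-invariant subspaces with $\dim F_a/F_{a-1}=n_a$. Let $M_a$ be the map induced on $F_a/F_{a-1}$. The next lemma is a version of the formulas in [12], [13]. We derive it from the Schur Jacobian, as in [14].

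**Lemma 2.** *If $M$ is isotropic and $\phi\ge0$ is a measurable function of the spectra of its arguments, then*
$$\mathbb E\sum_{\text{invariant flags}}\phi(M_1,\dots,M_q)=\mathbb E\Big[\phi(Z_1,\dots,Z_q)\prod_{a<b}\ \prod_{\substack{\lambda\in\operatorname{spec}Z_a\\ \mu\in\operatorname{spec}Z_b}}\Big|1-\frac\mu\lambda\Big|\Big].$$

*Proof.* On an open set of flags of full measure, choose smoothly an orthogonal matrix $V=V(F)$ adapted to $F$. Let $T$ be block upper triangular, with diagonal blocks $T_a$, and put $\Omega=V^TdV$. Up to orthogonal factors, the maps $(F,T)\mapsto VTV^T$ and $(F,T)\mapsto VT$ have differentials $\Omega T-T\Omega+dT$ and $\Omega T+dT$.

The strictly lower blocks of these differentials depend only on the strictly lower blocks of $\Omega$. The dependence is triangular, with diagonal parts $\Omega_{ba}\mapsto\Omega_{ba}T_a-T_b\Omega_{ba}$ and $\Omega_{ba}\mapsto\Omega_{ba}T_a$. The two Jacobians are therefore $j(F)\prod|\lambda-\mu|$ and $j(F)\prod|\lambda|$, with the same function $j$. Both products run over $a<b$, $\lambda\in\operatorname{spec}T_a$ and $\mu\in\operatorname{spec}T_b$.

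Put $j_0=\int j$. By the area formula for the first map, the left side of the lemma is $j_0\int\phi\,p(T)\prod|\lambda-\mu|\,dT$.

The second map is a bijection up to null sets. Writing $M=VT$ therefore gives $T$ the density $j_0\,p(T)\prod|\lambda|$. This density is invariant under left multiplication by block diagonal orthogonal matrices, and $R(T)=R(M)$. Hence $(T_a)$ has the law of $(Z_a)$, and the formula follows. ∎

Two observations will be used with this lemma. First, let $X$ be isotropic, $B$ fixed and invertible, and $U$ an independent Haar orthogonal matrix. Then $UBX$ is isotropic, has triangular factor $R(BX)$, and is similar to $BXU$. Its spectrum thus has the same law as that of $BX$.

Second, define
$$\Xi(M)=\prod\frac{|\lambda-\mu|}{\max(|\lambda|,|\mu|)},$$
where the product is over unordered pairs of eigenvalues that are not complex conjugates. Almost surely, exactly one invariant flag lists the real eigenvalues and the non-real conjugate pairs of $M$ by decreasing modulus. For this flag, the product in Lemma 2 equals $\Xi(M)$. Take $\phi$ to be $1/\Xi$ times the indicator of such a listing, and sum over the at most $2^k$ choices of $(n_a)$. For every isotropic $M$ this gives
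$$\mathbb E\,\Xi(M)^{-1}\le2^k.\tag{4}$$

### C. The upper bound in Theorem 1

**Lemma 3.** *Let $\frac12\le\alpha\le\frac32$. Every real Hurwitz $k\times k$ matrix $M$ with simple spectrum satisfies*
$$\Xi(M)\le\big(\|M\|^k/|\det M|\big)^{\alpha}\exp\{-\sqrt\alpha\,\Gamma_k+Ck\log k\}.$$

*Proof.* By scaling, assume $\|M\|=1$. Write the eigenvalues as $e^{t_j+\mathrm i\theta_j}$, with $t_j\le0$ and $\pi/2<|\theta_j|\le\pi$. Each factor of $\Xi$ has the form $|1-w_{jl}|$, where $w_{jl}=e^{-|t_j-t_l|+\mathrm i(\theta_j-\theta_l)}$.

Put $\tau=e^{-2/k}$. For $|w|\le1$,
$$|1-\tau w|^2-\tau|1-w|^2=(1-\tau)(1-\tau|w|^2)\ge0,\qquad|1-\tau w|\ge1/k.$$
So we may replace $w_{jl}$ by $\tau w_{jl}$ and insert the conjugate pairs and the terms $j=l$, at a total cost $O(k\log k)$. Expanding the logarithm gives
$$-\log\Xi\ge\sum_{n\ge1}\tau^n\sum_{j,l}\frac{e^{-n|t_j-t_l|}}{2n}\cos n(\theta_j-\theta_l)-Ck\log k.$$

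The kernel $e^{-n|t-t'|}/(2n)$ is the reproducing kernel for the norm $\int(u'^2+n^2u^2)$. It is therefore positive definite, and we may drop the sine part of $\cos n(\theta_j-\theta_l)$. Completing the square also shows that, for real $c_j$ and $u\in H^1(\mathbb R)$,
$$\sum_{j,l}c_jc_l\frac{e^{-n|t_j-t_l|}}{2n}\ge\sum_jc_ju(t_j)-\frac14\int(u'^2+n^2u^2).\tag{5}$$

Define $b(\theta)=12\theta^2/\pi^2-2$ for $|\theta|\le\pi/2$, and $b(\theta)=1$ for $\pi/2\le|\theta|\le\pi$. This function is continuous and has mean zero. Thus $b=\sum_{n\ge1}b_n\cos n\theta$, with $b_n=O(n^{-2})$ and
$$\sum_nn^2b_n^2=\frac1\pi\int_{-\pi}^{\pi}b'^2=\frac{48}{\pi^2},\qquad\sum_nb_ne^{-n/k}\cos n\theta_j=1+O\Big(\frac{\log k}k\Big).$$

Put $T=\pi\sqrt{k/(12\alpha)}$. Let $\chi(t)=\alpha(T+t)_+$ for $t\le0$ and $\chi(t)=\alpha T(1-t)_+$ for $t\ge0$. Then $\int\chi^2=\alpha^2T^3/3+O(k)$ and $\int\chi'^2=O(k)$. Apply (5) with $c_j=e^{-n/k}\cos n\theta_j$ and $u=b_n\chi$, and sum over $n$. Since $\chi(t_j)\ge\alpha(T+t_j)$,
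$$-\log\Xi\ge\alpha kT+\alpha\log|\det M|-\frac{4\alpha^2T^3}{\pi^2}-Ck\log k.$$
Finally, $\alpha kT-4\alpha^2T^3/\pi^2=\frac23\alpha kT=\sqrt\alpha\,\Gamma_k$. ∎

Fix a value of $v$ for which the candidate exists. By Lemma 1, $DG_K$ is similar to $BX$, where $B=\Sigma_v^{-1}D$ and $\|B\|\le1$. Put $\Delta=-\log\det D$ and $\omega(X)=(\|X\|^k/|\det X|)^\alpha$. For $M=UBX$, Lemma 3 and (3) give
$$\mathbf 1\{M\text{ Hurwitz}\}\le e^{\alpha\Delta-\sqrt\alpha\,\Gamma_k+Ck\log k}\,\omega(X)\,\Xi(M)^{-1}.$$
Reweighting the law of $X$ by $\omega$ preserves isotropy. Hence (4) gives $\mathbb E[\omega(X)/\Xi(M)]\le2^k\mathbb E\omega(X)$.

Let $G$ be a standard Gaussian $k\times k$ matrix. Then $|\det G|$ is a product of independent chi variables $\chi_1,\dots,\chi_k$. Since $\omega$ increases with $\alpha$, Hölder's inequality yields
$$\mathbb E\omega(X)\le\frac{(\mathbb E\|G\|^{9k/2})^{1/3}\,(\mathbb E|\det G|^{-3/4})^{2/3}}{\mathbb E|\det G|}\le e^{Ck\log k}.$$
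Therefore
$$\mathbb P(DG_K\text{ Hurwitz}\mid v)\le\exp\{\alpha\Delta-\sqrt\alpha\,\Gamma_k+Ck\log k\}.$$

An upper bound on a probability remains valid when raised to the power $1-1/k$. Also $\mathbb E[e^{(1-1/k)\Delta}\mid E]\le e^{Ck\log k}$, because $\int_0^1(4x(1-x))^{-1+1/k}dx\le Ck$. For every interval $J\subset[0,\infty)$ we obtain
$$\log\mathbb P(DG_K\text{ Hurwitz},\ \Delta\in J\mid E)\le\Big(1-\frac1k\Big)\Big[\sup_{y\in J}(\alpha-1)y-\sqrt\alpha\,\Gamma_k\Big]+Ck\log k.\tag{6}$$
Taking $\alpha=1$ and $J=[0,\infty)$ proves $\log r\le-\Gamma_k+Ck\log k$.

### D. The lower bound and the location statement

**Step 1: choosing the arguments of the eigenvalues.** Let $\nu$ be the equal mixture of the uniform laws on $(\frac\pi2,\pi)$ and $(\frac\pi2,\frac\pi2+\frac1k)$. Put
$$\nu_n=\int\cos n\theta\,d\nu,\qquad W(t)=\sum_{n\ge1}\frac{\nu_n^2}{n}e^{-n|t|}.$$
We have $|\nu_n|\le\min(1,Ck/n)$ and
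$$\nu_n=\tfrac12\cos\tfrac{n\pi}2-\tfrac1{\pi n}\sin\tfrac{n\pi}2+O(\min(1,n/k)).$$
Since $\frac14\sum_{n\text{ even}}n^{-2}+\pi^{-2}\sum_{n\text{ odd}}n^{-4}=\pi^2/48$, it follows that
$$\int W=\frac{\pi^2}{24}+O\Big(\frac{\log k}k\Big),\qquad W(0)=O(\log k),\qquad\operatorname{Lip}(W)=O(k).\tag{7}$$

Use $q=\lfloor k/2\rfloor$ blocks of size two, followed by one block of size one if $k$ is odd. For $a\le q$ put $\ell_a=\frac12\log\det R_a$, and define
$$\mathcal E(R)=\sum_{a\le q}(\log\|R_a\|_F-\ell_a)+2\sum_{a\ne b}W(\ell_a-\ell_b)\ \ge0.$$
We claim that every isotropic $M$ satisfies
$$\log\mathbb P(M\text{ Hurwitz})\ge-\mathbb E\,\mathcal E(R(M))-Ck\log k.\tag{8}$$

There are almost surely at most $k!$ invariant flags. So $k!\,\mathbb P(M\text{ Hurwitz})$ is at least the right side of Lemma 2, with $\phi$ the indicator that all blocks are Hurwitz.

Condition on $R$. With probability $\frac12$, the matrix $O_a$ is a uniform rotation. In that case $\det Z_a=e^{2\ell_a}$ and $\operatorname{tr}Z_a=2\eta_ae^{\ell_a}\cos\omega$, where $\omega$ is uniform and $1\le\eta_a\le\|R_a\|_Fe^{-\ell_a}$. Hence $Z_a$ has eigenvalues $e^{\ell_a\pm\mathrm i\theta_a}$, $0<\theta_a<\pi$, with sub-probability density
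$$\frac{\sin\theta_a}{2\pi\sqrt{\eta_a^2-\cos^2\theta_a}}\ge\frac{\sin\theta_a}{2\pi\eta_a}.$$

Change measure so that the $\theta_a$ are independent with law $\nu$, and apply Jensen's inequality. The density of $\nu$ is at most $k$, and $\int\log\sin\theta\,d\nu\ge-C$. The change of measure therefore costs at most $\sum_a\log\eta_a+Ck\log k$.

Next use $|1-\mu/\lambda|\ge|\lambda-\mu|/\max(|\lambda|,|\mu|)$. The logarithms of the four factors belonging to blocks $a<b$ sum to at least
$$-4\sum_{n\ge1}\frac{e^{-n|\ell_a-\ell_b|}}n\cos n\theta_a\cos n\theta_b,$$
which has mean $-4W(\ell_a-\ell_b)$. If $k$ is odd, the last block is negative with probability $\frac12$, and each of its factors with block $a$ is at least $\sin\theta_a$. This costs $O(k)$. A second application of Jensen's inequality, over $R$, proves (8).

**Step 2: choosing the moduli.** Let $X^{(a)}$ have density proportional to $|\det X|^a\varphi(X)$. It is isotropic and has the singular values of a $(k+a)\times k$ standard Gaussian matrix. By the Bartlett decomposition [18], the diagonal entries of $R(X^{(a)})$ are independent chi variables $\chi_{a+k+1-j}$, $1\le j\le k$.

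Put $\alpha_0=1$ and $\alpha_l=3l^2$ for $l\ge1$. With independent factors, let
$$A=X^{(\alpha_k)}\cdots X^{(\alpha_1)},\qquad X=X^{(\alpha_0)}.$$
As in [15], isotropy allows each orthogonal QR factor to be absorbed into the next matrix. The triangular factor of a product is thus distributed as the product of independent triangular factors. So the variables $y_j=\log R(AX)_{jj}$ are independent, and $y_j$ is a sum of independent variables $\log\chi_{\alpha_l+i}$, $0\le l\le k$, where $i=k+1-j$.

For $n\ge2$ and $-1\le u\le2$, we have $\mathbb E\log\chi_n=\frac12\log n+O(1/n)$ and $\log\mathbb E\chi_n^u=u\,\mathbb E\log\chi_n+O(1/n)$. We also use Euler's product
$$\prod_{l\ge1}\Big(1+\frac i{3l^2}\Big)=\frac{\sinh(\pi\sqrt{i/3})}{\pi\sqrt{i/3}},$$
in which the factors with $l>k$ have bounded product. For some $c_k$ independent of $j$, and for $-1\le u\le2$, these facts give
$$\mathbb Ey_j=c_k+\pi\sqrt{i/12}+O(\log k),\qquad|\mathbb Ey_j-\mathbb Ey_{j+1}|\le C,\qquad\mathbb Ee^{u(y_j-\mathbb Ey_j)}\le C.\tag{9}$$

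The first estimate also holds for $R(A)$. The top right singular vector of $A$ is uniformly distributed, so $\mathbb E\log\|A\|\le\mathbb E\log R(A)_{11}+C\log k$. Hence
$$\mathbb E\log\frac{\|A\|^k}{|\det A|}\le\frac\pi{\sqrt{12}}\sum_{i=1}^k(\sqrt k-\sqrt i)+Ck\log k\le\frac{\Gamma_k}2+Ck\log k.\tag{10}$$

We next prove
$$\mathbb E\,\mathcal E(R(AX))\le\frac{\Gamma_k}2+Ck\log k.\tag{11}$$
Exchanging columns $2a-1$ and $2a$ shows that both columns of $R_a$ have norm distributed as $e^{y_{2a-1}}$. By (9),
$$\mathbb E\log\|R_a\|_F\le\tfrac12\log(2\,\mathbb Ee^{2y_{2a-1}})\le\mathbb E\ell_a+C.$$
The first sum in $\mathcal E$ therefore has mean $O(k)$.

For the second sum, put $i_a=k+1-2a$. By the duplication formula, a product of independent $\chi_{n+1}$ and $\chi_n$ has the Gamma$(n)$ law. Thus $2\ell_a$ is a sum of logarithms of independent Gamma$(\alpha_l+i_a)$ variables. A Gamma$(n)$ variable is an independent product of a Gamma$(n+2)$ and a Beta$(n,2)$ variable. So $\ell_{a+1}$ has the law of $\ell_a-\xi_a$, where
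$$\xi_a=\frac12\sum_{l=0}^k\Big(\frac{e_l}{\alpha_l+i_a-1}+\frac{e_l'}{\alpha_l+i_a-2}\Big)$$
and the $e_l,e_l'$ are fresh independent standard exponentials. The $\xi_a$ increase stochastically with $a$. They satisfy $\mathbb E\xi_a^2\le2(\mathbb E\xi_a)^2$ and
$$\mathbb E\xi_a\ge\sum_{l=0}^k\frac1{3l^2+i_a}\ge\frac\pi{\sqrt{12i_a}}-\frac1{3k}.$$

Lorden's inequality [19] states that a random walk with independent positive steps distributed as $\xi$ visits $[0,t]$, counting its start at $0$, at most $t/\mathbb E\xi+\mathbb E\xi^2/(\mathbb E\xi)^2$ times on average. The variables $\ell_b$, $b\ge a$, have the marginal laws of a decreasing walk whose independent steps dominate $\xi_a$ in size. Restart this walk at its first visit to an interval $J$. We get
$$\sum_{b\ge a}\mathbb P(\ell_b\in J)\le\frac{|J|}{\mathbb E\xi_a}+2.$$
The superlevel sets of $W$ are intervals. Integrating over them gives, for every $t$ and every $a<q$,
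$$\sum_{b\ge a}\mathbb EW(t-\ell_b)\le\Big(\frac{\sqrt{12i_a}}\pi+C\Big)\int W+2W(0).\tag{12}$$

Let $n_0=\lceil C_0\sqrt k\log k\rceil$, with $C_0$ a large absolute constant. For $b<a-n_0$, (9) gives
$$\mathbb EW(\ell_a-\ell_b)\le W(0)\,\mathbb Ee^{\ell_a-\ell_b}\le CW(0)e^{-cn_0/\sqrt k}\le k^{-2}.$$
For the other $b\ne a$, use independence and apply (12) from the index $\max(1,a-n_0)$. By (7),
$$2\sum_{a\ne b}\mathbb EW(\ell_a-\ell_b)\le\frac{\pi}{\sqrt{12}}\sum_{a\le q}\sqrt{i_a+2n_0}+Ck\log k\le\frac{\pi k^{3/2}}{3\sqrt{12}}+Ck\log k.$$
The main term equals $\Gamma_k/2$, which proves (11).

**Step 3: returning to the game.** For a fixed invertible $B$, let $\Lambda(B)=\mathbb E\,\mathcal E(R(BX))$. This depends only on the singular values of $B$, up to a common factor. By (10) and (11), some realisation of $A$ satisfies
$$\Lambda(A)+\log(\|A\|^k/|\det A|)\le\Gamma_k+Ck\log k.$$
Let $D_0$ be the diagonal matrix of its singular values, scaled so that $\|D_0\|=1/k$. Then
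$$\Lambda(D_0)-\log\det D_0\le\Gamma_k+Ck\log k.\tag{13}$$

Consider the points $x_K\in(0,\frac12)^k$ with $(1-k^{-2})D_0\le D\le D_0$. Given $E$, they have probability at least $e^{-Ck\log k}\det D_0$.

The diagonal entries of $R$, and the column norms of each $R_a$, are distances from a column to the span of some earlier columns. Passing from $D_0X$ to $DX$ multiplies each of them by a factor in $[1-k^{-2},1]$. The Lipschitz bound in (7) then gives $\Lambda(D)\le\Lambda(D_0)+Ck$.

The event $\|X\|\le5\sqrt k$ has probability at least $1-1/k$, and conditioning on it preserves isotropy. Since $\mathcal E\ge0$, applying (8) to $UDX$ under this conditioning gives
$$\mathbb P(DX\text{ Hurwitz},\ \|X\|\le5\sqrt k)\ge e^{-\Lambda(D_0)-Ck\log k}.$$

For the chosen points, $|v|\le h$. Under payoff sampling this follows from $|v|^2\le k\le2m-k$. Under coefficient sampling it follows from $x_i\le1/k$.

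By (2), the law of $G_K$ given $v$ has density $(\det\Sigma_v)^{k+1}e^{-|Gv|^2/(2h^2)}$ with respect to the law of $X$. This density is at least $e^{-13k}$ when $\|G\|\le5\sqrt k$. Together with (13), we obtain $\log r\ge-\Gamma_k-Ck\log k$. This proves part 3 of Theorem 1, and the statement about the interior candidate follows from (3).

For part 4, fix $0<\varepsilon\le\frac15$. Apply (6) with $\sqrt\alpha=1+\varepsilon$ and $J=[0,(1-\varepsilon)\Gamma_k/2]$. Apply it again with $\sqrt\alpha=1-\varepsilon$ and $J=[(1+\varepsilon)\Gamma_k/2,\infty)$. In both cases the square bracket is at most $-(1+\varepsilon^2/4)\Gamma_k$, so both probabilities are $o(r)$. The sign conditions for the pure coordinates are independent of $(v,G_K)$. Hence $\Delta/\Gamma_k\to\frac12$ in probability given $E\cap S$, which is part 4. ∎

### E. Proof of Theorem 2

The case $k=0$ of (1) is immediate, so let $k\ge1$. There are $\binom mk2^{m-k}$ candidates, and $\binom mk=m^ke^{O(k\log(k+1))}$. By (3) and Theorem 1, it is enough to show that the average of $h^{-k}$ over these candidates is $m^{-k/2}e^{O(k\log(k+1))}$.

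Under payoff sampling, this holds because $m\le h^2\le2m$. Under coefficient sampling, $h^2=1+n\le m$, where $n$ is binomial with parameters $m-k$ and $\frac12$. This gives the lower bound. The upper bound follows from the Cauchy–Schwarz inequality and
$$\mathbb E(1+n)^{-k}\le\mathbb E\frac{k!}{(n+1)\cdots(n+k)}\le\frac{2^k}{\binom mk}\le\Big(\frac{2k}m\Big)^k.$$
This proves (1).

Write $k=y(\log m)^2$. The main term in (1) is $(\log m)^3\,[\,y/2-\pi(y/3)^{3/2}]$. The bracket is strictly concave, attains its maximum $1/(2\pi^2)$ at $y=3/\pi^2$, and is negative for $y>27/(4\pi^2)$.

For $y\le1$, the error in (1) is $O((\log m)^2\log\log m)$. For $y\ge1$ and large $m$, (1) is at most $e^{-ck^{3/2}}$. Summing over $k$ gives parts 1 and 2, and Markov's inequality gives part 3. ∎

### F. Stabilising a matrix row by row

We use four published estimates for a standard Gaussian matrix $H$.

- **(G1)** If $H$ is $n\times N$ with $n\le N$, its singular values lie within $\sqrt n+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [20].
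- **(G2)** If $H$ has $\rho$ rows and $A$ is fixed, then $\|HA\|\le\|A\|_F+2\sqrt\rho\|A\|$, except with probability $e^{-\rho/2}$ [21, Section 10].
- **(G3)** If $H$ is $j\times(j+\rho)$ with $j\ge\rho\ge4$, its pseudoinverse satisfies $\|H^+\|\le C\sqrt j/\rho$ and $\|H^+\|_F\le C\sqrt{j/\rho}$, except with probability $Ce^{-\rho}$ [21, Section 10].
- **(G4)** If $H$ is $N\times N$ and $d\le N/2$, its $d$th smallest singular value is at most $Cd/\sqrt N$, except with probability $Ce^{-cd^2}$ [22].

**Lemma 4.** *There is $\delta\in(0,1)$ such that the following holds for all large integers $\rho$, with $k=\rho^2$. For a $k\times k$ matrix $G$ with rows $G_i$, there are vectors $u_i$ of length $10\sqrt\rho$, each depending only on the rows before row $i$, with this property. Let $\mathbb Q$ have density*
$$\mathcal L(G)=\prod_{i=1}^k\exp\{\langle u_i,G_i\rangle-50\rho\}$$
*with respect to the standard Gaussian law. Let $\mathcal G$ be the set of $G$ such that $\|G\|\le k$, $|\det G|\ge1$, $\mathcal L(G)\le e^{100\rho k}$, and $DG$ is Hurwitz for every diagonal $D$ with*
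$$(1-\delta)\delta^{2\lceil i/\rho\rceil}\le D_{ii}\le\delta^{2\lceil i/\rho\rceil}.\tag{14}$$
*Then $\mathbb Q(\mathcal G)\ge\frac12$.*

*Proof.* Split the indices into $\rho$ consecutive blocks of size $\rho$. Let $G_{[b]}$ be the leading $b\rho\times b\rho$ submatrix. Subscripts such as $G_{c,\le b}$ refer to blocks. Put $P_1=N_1=I$ and, for $b\ge2$,
$$T_b=G_{[b-1]}^{-1}G_{<b,b},\qquad P_b=(I+T_b^TT_b)^{1/2},\qquad N_b=\begin{pmatrix}-T_b\\ I\end{pmatrix}P_b^{-1}.$$
The columns of $N_b$ form an orthonormal basis of $\ker G_{<b,\le b}$. For $i$ in block $b$, let the $u_i$ be the rows of $-10\sqrt\rho\,(N_b^T,0)$.

Under $\mathbb Q$, each row is $u_i$ plus fresh standard Gaussian noise. In particular,
$$Y_b:=G_{b,\le b}N_b=-10\sqrt\rho\,I+(\text{a standard Gaussian matrix}).$$
Also, for $c>b$, the block $G_{\le b,c}$ is standard Gaussian and independent of $G_{[b]}$.

Each estimate below fails with probability at most $Ce^{-c\rho}$. There are $O(\rho^2)$ of them, so they hold together with probability tending to one. By (G1), $\|Y_b+10\sqrt\rho\,I\|\le3\sqrt\rho$.

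*Singular values of the leading blocks.* Let $\Sigma$ and $\Sigma'$ be the diagonal matrices of singular values of $G_{[b-1]}$ and $Y_b$. They are independent. Rotate the columns of $G_{[b]}$ so that the last $\rho$ directions are those of $N_b$. By Gaussian invariance, the singular values of $G_{[b]}$ are distributed as those of
$$M=\begin{pmatrix}(\Sigma^2+H_1H_1^T)^{1/2}&0\\ H_2&\Sigma'\end{pmatrix},$$
where $H_1,H_2$ are fresh standard Gaussian matrices and $H_1$ has $\rho$ columns. These singular values increase with $\Sigma$, as is seen from $M^TM$, and with $\Sigma'$, as is seen from $MM^T$.

The same recursion generates the singular values of a $b\rho\times(b\rho+n)$ Gaussian matrix, if at each step $\Sigma'$ comes from a $\rho\times(\rho+n)$ Gaussian matrix. By (G1), such a $\Sigma'$ is at most $7\sqrt\rho\,I$ for $n=\rho$, and at least $13\sqrt\rho\,I$ for $n=224\rho$. The singular values of $Y_b$ lie between these two bounds. Coupling the three recursions therefore places the singular values of $G_{[b]}$ between those of the two rectangular Gaussian matrices.

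The lower comparison and (G3) give
$$\|G_{[b]}^{-1}\|\le C\sqrt{b/\rho},\qquad\|G_{[b]}^{-1}\|_F\le C\sqrt b.$$
By (G2), and since the shift of a block row has norm $10\sqrt\rho$, it follows that $\|G_{b,<b}G_{[b-1]}^{-1}\|\le C\sqrt b$.

For the upper comparison, complete the rectangular matrix to a square one, and use interlacing and (G4) with $d=228\rho$. For $b\ge233$, this shows that $G_{[b-1]}$ has $4\rho$ singular values at most $C\sqrt{\rho/b}$. Project $G_{<b,b}$ onto the corresponding left singular vectors. The result is a $4\rho\times\rho$ Gaussian matrix, whose least singular value is at least $\sqrt\rho/2$. So the least singular value of $T_b$ is at least $c\sqrt b$. Since $P_b\ge I$ always, we get $\|P_b^{-1}\|\le C/\sqrt b$ for all $b$.

*Stability.* Block elimination gives $G=\mathsf LYP\mathsf U$, where $Y=\operatorname{diag}(Y_b)$, $P=\operatorname{diag}(P_b)$, and $\mathsf L,\mathsf U$ are block unit triangular. For $c>b$,
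$$\mathsf L_{cb}=G_{c,\le b}N_bY_b^{-1},\qquad\mathsf U_{bc}=P_b^{-1}Y_b^{-1}\big(-G_{b,<b}G_{[b-1]}^{-1},\ I\big)G_{\le b,c}.$$
The estimates above and (G2) give $\|\mathsf L_{cb}\|\le C$ and $\|\mathsf U_{bc}\|\le C$.

Let $\Theta=\operatorname{diag}(\delta^bI)$. A matrix satisfying (14) has the form $D=J\Theta^2$, with $J$ diagonal and $\|J-I\|\le\delta$. Put $\tilde{\mathsf L}=\Theta\mathsf L\Theta^{-1}$ and $\tilde{\mathsf U}=\Theta^{-1}\mathsf U\Theta$. Both are within $C\delta/(1-\delta)$ of $I$. The matrix $DG$ is similar to
$$(\tilde{\mathsf U}J\tilde{\mathsf L}Y)(P\Theta^2).$$
For a small absolute $\delta$, the first factor has negative definite symmetric part. The second factor is positive definite and serves as a Lyapunov matrix for the product. Hence $DG$ is Hurwitz.

Finally, $|\det G|=\prod_b|\det Y_b|\det P_b\ge1$ and $\|G\|\le3\sqrt k+10\sqrt{\rho k}\le k$. Under $\mathbb Q$, the variable $\log\mathcal L$ is normal with mean $50\rho k$ and variance $100\rho k$, which gives the last condition. ∎

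### G. Proof of Theorem 3

The upper bound follows from Theorem 2 and Markov's inequality. We prove the lower bound in the coordinates $s$. Here "row $i$" means $(G_{i1},\dots,G_{im},g_i)$.

**Step 1: a weighted count.** Take $\rho=\lfloor c_0\log m\rfloor$ and $k=\rho^2$, where $c_0>0$ is small enough that $e^{100\rho}\le m^{0.01}$ and $\delta^{2\rho}\ge m^{-0.01}$. Let $\mathcal V$ be the set of $v\in(0,1)^k$ for which $\operatorname{diag}(1-v_i^2)$ satisfies (14). For large $m$, its volume satisfies $|\mathcal V|\ge m^{-0.02k}$, and $1-v_i\ge m^{-0.02}$ on $\mathcal V$.

Put $m_0=\lfloor m^{0.9}\rfloor$ and $w(G)=\mathcal L(G)\mathbf 1_{\mathcal G}(G)/|\det G|$, so that $w\le m^{0.01k}$. Define
$$Z=\sum w(G_K)\,\mathbf 1\{s_K\in\mathcal V,\ s_if_i(s)>0\text{ for all }i\notin K\}.$$
The sum is over candidates with $|K|=k$ and $K\subset\{1,\dots,m_0\}$, and each $K$ is listed in increasing order. Every nonzero term comes from a stable equilibrium. By (2),
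$$\mathbb EZ=(1+o(1))\binom{m_0}k\,\mathbb Q(\mathcal G)\,|\mathcal V|\,(4\pi m)^{-k/2}\ge m^{0.3k}.$$
Writing $\hat Z=Z/\mathbb EZ$, we have $N_{\mathrm s}\ge m^{k/4}\hat Z$. It is therefore enough to show that $\hat Z$ converges in law to an almost surely positive variable.

**Step 2: the second moment.** The function $P(u)=\arccos(1-u)/\pi$ is strictly concave on $[0,1]$. It has a unique positive fixed point $u_*\in(0.1,0.5)$, and $\kappa=P'(u_*)<1$. We show that
$$\limsup_{m\to\infty}\mathbb E\hat Z^2\le\frac1{1-\kappa}.\tag{15}$$
The diagonal terms of $\mathbb EZ^2$ contribute at most $m^{0.01k}\mathbb EZ=o((\mathbb EZ)^2)$.

Consider distinct candidates $s,s'$ with mixed sets $K,K'$ and mixed parts in $\mathcal V$. Put $J=K\cup K'$, $j=|K\cap K'|$ and $m'=m-|J|$. Let $n$ be the number of coordinates outside $J$ at which the candidates differ. For given $K,K',n$, there are at most $2^{2k-2j}2^{m'}\binom{m'}n$ choices of pure coordinates.

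The rows in $J$ determine $s$ and $s'$. Let $\pi p$ be the angle between $(s,\sqrt m)$ and $(s',\sqrt m)$. Given the rows in $J$, the other rows satisfy both sets of sign conditions with probability $2^{-m'}p^n(1-p)^{m'-n}$. Multiplied by $2^{m'}\binom{m'}n$, this becomes
$$\beta=\mathbb P(\operatorname{Bin}(m',p)=n).$$
We bound $\beta$ uniformly over the possible values of $p$.

First let $n\le m/100$. We have $\sin\pi p\ge|s-s'|/(2\sqrt m)$ and $|s-s'|\ge\max(m^{-0.02},2\sqrt n)$. Thus $m'p\ge\max(2n,m^{0.4})$, and Chernoff's bound gives $\beta\le e^{-m^{0.4}/8}$.

Now let $n>m/100$. Then $p=P(n/m)+O(k/m)$. On $[0.01,1]$ we have $|P(u)-u|\ge c|u-u_*|$. If $|n-u_*m|>m^{0.6}$, Hoeffding's bound therefore gives $\beta\le e^{-cm^{0.2}}$.

All remaining factors and numbers of choices total $e^{O((\log m)^3)}$, so these two ranges are negligible. For $|n-u_*m|\le m^{0.6}$, we have $n-m'p=(1-\kappa)(n-u_*m)+O(m^{0.2})$. Stirling's formula gives, uniformly,
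$$\beta=\frac{1+o(1)}{\sqrt{2\pi mu_*(1-u_*)}}\exp\Big\{-\frac{(1-\kappa)^2(n-u_*m)^2}{2mu_*(1-u_*)}\Big\}.$$
The sum over these $n$ tends to $1/(1-\kappa)$.

It remains to treat the rows in $J$ for $n$ in this central range. Condition on $G_J$. We may assume that its entries are at most $m^{0.1}$ in absolute value, since the complement has probability at most $e^{-cm^{0.2}}$. For $i\in J$, put
$$y_i=\sum_{l\notin J}G_{il}s_l+\sqrt m\,g_i,\qquad y_i'=\sum_{l\notin J}G_{il}s'_l+\sqrt m\,g_i.$$
These Gaussian pairs are independent of each other and of $G_J$. Their variances are $2m-O(k)$ and their correlation is $1-u_*+o(1)$. So $(y_K,y'_{K'})$ has density at most $(1+o(1))C^j(4\pi m)^{-k}$. The conditions $s_K,s'_{K'}\in\mathcal V$ confine this vector to a set of volume $|\det G_K\det G_{K'}|\,|\mathcal V|^2$, on which every coordinate is $O(km^{0.1})$.

Condition also on $(y_K,y'_{K'})$. The remaining $2k-2j$ sign conditions concern independent normal variables with means $O(km^{0.1})$ and variances at least $cm$. They hold with probability $(1+o(1))2^{-(2k-2j)}$, which cancels the factor $2^{2k-2j}$ above. The pair $K,K'$ thus contributes at most
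$$\frac{1+o(1)}{1-\kappa}\,C^j(4\pi m)^{-k}|\mathcal V|^2\ \mathbb E\big[(\mathcal L\mathbf 1_{\mathcal G})(G_K)\,(\mathcal L\mathbf 1_{\mathcal G})(G_{K'})\big].$$

For $j=0$, the last expectation is $\mathbb Q(\mathcal G)^2$. For $j\ge1$, drop the indicators and integrate the rows from last to first. A row in only one of $K,K'$ contributes $1$. A shared row, with shifts $u$ and $u'$, contributes $e^{\langle u,u'\rangle}\le e^{100\rho}$. So the expectation is at most $m^{0.01j}$.

The fraction of pairs $K,K'$ with overlap $j$ is at most $(k^2/m_0)^j$. Since $\mathbb Q(\mathcal G)\ge\frac12$, the terms with $j\ge1$ are negligible, and (15) follows.

**Step 3: the limit is positive.** We use an orthogonal-expansion form of small subgraph conditioning [16], [17]. In this step, implied constants may depend on the fixed sizes of the index sets and on the order of the moments.

Let $c_d$ be the $d$th derivative of $2\Phi-1$, and put $\gamma_d=\mathbb Ec_d(g_1)^2$. As a function of a standard normal variable $\xi$, the function $\operatorname{sign}(g+\xi)$ has Hermite coefficients $c_d(g)/d!$. The arcsine formula for Gaussian signs then gives
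$$\psi(z):=\sum_{d\ge0}\frac{\gamma_dz^d}{d!}=\frac2\pi\arcsin\frac{1+z}2=1-2P\Big(\frac{1-z}2\Big).$$

For a set $V\subset\{m_0+1,\dots,m\}$ and a map $\tau:V\to V$, put $d_i=|\tau^{-1}(i)|$ and
$$H_\tau=\prod_{i\in V}\Big(c_{d_i}(g_i)\prod_{l\in\tau^{-1}(i)}\frac{G_{il}}{\sqrt m}\Big).$$
These variables are orthogonal, and $\mathbb EH_\tau^2=m^{-|V|}\prod_i\gamma_{d_i}$. Let $U_n$ be the sum of all $H_\tau$ with $|V|=n$, so that $U_0=1$. Counting maps by their in-degrees gives
$$\mathbb EU_n^2\to e_n:=[z^n]\,\psi(z)^n.$$

The point $z_*=1-2u_*$ satisfies $\psi(z_*)=z_*$ and $\psi'(z_*)=\kappa$. On a circle of radius $z_0\in(z_*,1)$ we have $|\psi|\le\psi(z_0)<z_0$. By Rouché's theorem, $z_*$ is the only zero of $z-\psi(z)$ inside this circle. Hence
$$\sum_{n\ge0}e_n=\frac1{2\pi\mathrm i}\oint\frac{dz}{z-\psi(z)}=\frac1{1-\kappa}.\tag{16}$$

We next compute $\mathbb E[\hat ZH_\tau]$. Fix a candidate in the sum defining $Z$ and condition on the rows in $K$, noting that $K\cap V=\emptyset$. The other rows remain independent after conditioning on the events $s_if_i(s)>0$. Write $\mathbf 1\{s_if_i>0\}=\frac12(1+s_i\operatorname{sign}f_i)$ and integrate by parts. The factor of $H_\tau$ in row $i$ then has conditional mean
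$$s_i\Big(\prod_{l\in\tau^{-1}(i)}s_l\Big)(\sqrt m\,|s|)^{-d_i}\ \mathbb E\big[c_{d_i}(g_i)\,c_{d_i}(g_i\sqrt m/|s|)\big].$$
In the product over $i\in V$, each sign occurs twice, and $|s|^2=m-O(k)$. Hence $\mathbb E[\hat ZH_\tau]=m^{-|V|}(\prod_i\gamma_{d_i}+o(1))$, and so $\mathbb E[\hat ZU_n]\to e_n$. With (15) and (16), this gives, for every fixed $N$,
$$\limsup_{m\to\infty}\mathbb E\Big(\hat Z-\sum_{n\le N}U_n\Big)^2\le\sum_{n>N}e_n.\tag{17}$$

For $n\ge1$, let $U_n^\circ$ be the part of $U_n$ in which the graph $i\to\tau(i)$ is connected, and put $\sigma_n^2=\lim\mathbb E(U_n^\circ)^2$. Since $H_\tau$ factorises over components, the exponential formula gives $\exp(\sum_n\sigma_n^2)=\sum_ne_n<\infty$.

Expand a joint moment of the $U_n$ and $U_n^\circ$ into terms $\mathbb E\prod_tH_{\tau_t}$, with domains $V_t$. Each term is $O(m^{-\frac12\sum_t|V_t|})$. It vanishes unless every entry of $G$ in it occurs at least twice. Now $H_\tau$ contains exactly one entry from each column in its domain, so every index used must lie in at least two domains. Terms in which some index lies in three or more domains use fewer than $\frac12\sum_t|V_t|$ indices, and contribute $o(1)$ in total.

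In the remaining terms, each index lies in exactly two domains and has the same image under both maps. That image lies in the same two domains. Therefore every component of $\tau_t$ is also a component of exactly one other map $\tau_{t'}$.

The limiting moment is thus a sum over pairings of components from different factors, where a pair of size $n$ has weight $\sigma_n^2$. This is the diagram formula for Wick products of independent variables $\zeta_n\sim\mathcal N(0,\sigma_n^2)$ [23, Chapter 3]. So the joint moments of $(U_n^\circ,U_n)$ converge to those of $(\zeta_n,Q_n(\zeta))$, where the polynomials $Q_n$ are defined by
$$\sum_{n\ge0}z^nQ_n(\zeta)=\exp\Big\{\sum_{n\ge1}\big(z^n\zeta_n-\tfrac12z^{2n}\sigma_n^2\big)\Big\}.$$

In particular, the $U_n^\circ$ converge jointly in law to the $\zeta_n$, and $U_n-Q_n(U^\circ)\to0$ in $L^2$. The orthogonal series $\sum_nQ_n(\zeta)$ converges in $L^2$ to $\exp\{\sum_n(\zeta_n-\sigma_n^2/2)\}$. By (17), $\hat Z$ converges in law to this almost surely positive variable.

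Hence $N_{\mathrm s}\ge m^{k/5}$ with probability tending to one. Since $k=\lfloor c_0\log m\rfloor^2$, this proves Theorem 3. ∎
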